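# BEST POSSIBLE RATES OF CONVERGENCE OF THE METROPOLIS ALGORITHM WITH A GENERAL SYMMETRIC CANDIDATE

Claude

*Autonomous unpublished manuscript*

Mengersen and Tweedie showed that a Metropolis algorithm on $\mathbb R$ with a random walk candidate essentially needs a target with exponential tails in order to converge geometrically. We study what is possible for a positive density $\pi$ on $\mathbb R^k$ when the candidate is only required to be symmetric. No such algorithm has rate below $1/2$, and if $\int\pi^{1/(1+r)}=\infty$, then none has rate below $1-\max_{0<t<1}t(1-t^{r/2})^2/(1+t)$. For each $r>0$ some target attains this bound, and for the Cauchy distribution it is the exact optimum, $0.949\ldots$. We give a necessary and sufficient condition on $\pi$ for some symmetric candidate to converge geometrically, and a candidate, built from the contours of $\pi$, whose spectral gap is within a factor 16 of the best. Finally, we consider continuous targets with convex contours symmetric about the origin and with tail index $r$, measured by volume. One symmetric candidate can converge geometrically for all of them if and only if $r>k-1$.

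## 1. Symmetric candidates and Markov chains

Let $\pi$ be an everywhere positive probability density with respect to Lebesgue measure $\mu$ on $\mathsf X=\mathbb R^k$. We also write $\pi$ for the distribution. A candidate kernel $Q$ is *symmetric* if the measure $\mu(dx)Q(x,dy)$ is symmetric. When $Q$ has a density, this means that

$$q(x,y)=q(y,x).\tag{1}$$

The Metropolis algorithm draws $y$ from $Q(x,\cdot)$ and moves there with probability $\min\{1,\pi(y)/\pi(x)\}$. We denote its transition kernel by $P$.

The *rate* $\rho(P)$ is the infimum of those $\lambda>0$ for which the total variation distance satisfies $\|P^n(x,\cdot)-\pi\|=O(\lambda^n)$ for almost every $x$. We call $P$ *geometrically ergodic* if $\rho(P)<1$.

Mengersen and Tweedie [12] distinguish (1) from the random walk condition

$$q(x,y)=q(y-x)=q(x-y),\tag{2}$$

and their theorems on the Metropolis algorithm assume (2). Under regularity conditions on $\mathbb R$, they prove that geometric ergodicity is equivalent to exponential decay of $\pi$, which rules out the $t$-distributions. The necessity of exponential moments was extended in [5] and [7], and polynomial rates for heavy-tailed increments were found in [6].

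Geometric convergence for polynomial tails has since been obtained by particular algorithms which give up (1). These use a change of variable [8], multiplicative moves [4], another reference measure [9] or a position-dependent variance [11].

Here we ask how far the results of [12] can be improved if (1) is kept and (2) is dropped. Section 2 gives sharp limits on the rate. Section 3 identifies the targets for which geometric convergence is possible. Section 4 considers whether the candidate can be chosen without knowing the target.

For a $\pi$-reversible kernel $P$, put $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ and $\operatorname{Gap}(P)=\inf_f\mathcal E(f)/\operatorname{Var}_\pi(f)$. For the Metropolis kernel,

$$\mathcal E(f)=\frac12\iint\min\{\pi(x),\pi(y)\}\,[f(x)-f(y)]^2\,\mu(dx)Q(x,dy).\tag{3}$$

For any reversible $P$, indicator functions give

$$\operatorname{Gap}(P)\le\frac{\int_A\pi(dx)P(x,A^c)}{\pi(A)\pi(A^c)}.\tag{4}$$

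Let $\|P\|_0$ be the norm of $P$ on the functions of mean zero in $L^2(\pi)$. Relations between this norm and the rate are well known (see [16] and [18]). We prove the versions that we need.

**LEMMA 1.1.** *Let $P$ be $\pi$-reversible.*

(i) *We have $\rho(P)\ge\|P\|_0\ge1-\operatorname{Gap}(P)$.*

(ii) *Let $P=J+K$ with $J,K$ nonnegative kernels, and let $\lambda\in(0,1]$ satisfy $\lambda\ge\|P\|_0$. Suppose that, for a given $x$ and all $n\ge0$, we have $J^n(x,\mathsf X)\le c\lambda^n$ and $J^nK(x,\cdot)\le c\lambda^n\pi$. Then $\|P^n(x,\cdot)-\pi\|\le c(n+1)\lambda^{n-1}$.*

(iii) *If $P$ is a Metropolis kernel and each $Q(x,\cdot)$ has a bounded density, then $\rho(P)=\|P\|_0$.*

PROOF. (i) Suppose that $\|P^n(x,\cdot)-\pi\|\le M(x)\lambda^n$ with $M$ finite almost everywhere. Let $f$ be bounded, of mean zero and supported on a set where $M$ is bounded. Then $\langle f,P^{2n}f\rangle_\pi=O(\lambda^{2n})$, so the spectral measure of $f$ is carried by $[-\lambda,\lambda]$. Such functions are dense among those of mean zero, and so $\|P\|_0\le\lambda$. The second inequality follows from the definitions.

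(ii) We have $P^n=J^n+\sum_{j<n}J^jKP^{n-1-j}$. Evaluate at $x$, and subtract from each term its total mass times $\pi$. The first term then has norm at most $c\lambda^n$. By reversibility, each of the others has a density with respect to $\pi$ whose $L^2(\pi)$ norm is at most $c\lambda^j\lambda^{n-1-j}$.

(iii) Applying (4) to sets of small positive measure shows that $P(x,\{x\})\le1-\operatorname{Gap}(P)\le\|P\|_0$ almost everywhere. Now use (ii) with $J(x,\cdot)=P(x,\{x\})\delta_x$, noting that $K(x,dy)\le q(x,y)\pi(dy)/\pi(x)$. $\square$

## 2. Sharp limits on the rate of convergence

For $0<r<\infty$ define

$$\gamma(r)=\max_{0<t<1}\frac{t\,(1-t^{r/2})^2}{1+t}.\tag{5}$$

Then $\gamma(r)\uparrow1/2$ as $r\to\infty$. Since $1-t^{r/2}\le(r/2)\log(1/t)$, we also have $\gamma(r)\le r^2/e^2$.

**THEOREM 2.1.** *For every symmetric candidate, $\rho(P)\ge1/2$. If $\int\pi^{1/(1+r)}d\mu=\infty$ for some $r>0$, then, for every symmetric candidate,*

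$$\rho(P)\ge1-\gamma(r).$$

PROOF. We treat the first statement as the case $r=\infty$, with $\gamma(\infty)=1/2$ and $\pi^0=1$. Put $\phi(a)=a^{-r/(2+2r)}$, or $\phi(a)=a^{-1/2}$ if $r=\infty$. For $a\ge b>0$ we have

$$b\,[\phi(b)-\phi(a)]^2\le\gamma(r)\,[a\phi(a)^2+b\phi(b)^2].\tag{6}$$

For finite $r$, put $b/a=t^{1+r}$ and divide by $b\phi(b)^2$. Then (6) reads $(1-t^{r/2})^2\le\gamma(r)(1/t+1)$, which holds by (5). For $r=\infty$ it reads $(1-\sqrt{b/a})^2\le1$.

Inequality (6) remains true for $\phi_\delta(a)=\phi(a\vee\delta)$. If $a\le\delta$, its left side vanishes. If $b<\delta<a$, apply (6) to the pair $(a,\delta)$ and multiply by $b/\delta\le1$.

Let $f_\delta=\phi_\delta\circ\pi$, which is bounded. Both marginals of $\mu(dx)Q(x,dy)$ equal $\mu$, so (3) and (6) give

$$\mathcal E(f_\delta)\le\gamma(r)\,\pi(f_\delta^2).$$

As $\delta\downarrow0$, we have $\pi(f_\delta^2)\uparrow\int\pi^{1/(1+r)}d\mu=\infty$. For any $\eta>0$,

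$$\pi(f_\delta)\le\phi(\eta)+\pi\{x:\pi(x)<\eta\}^{1/2}\,\pi(f_\delta^2)^{1/2}.$$

Letting $\delta\downarrow0$ and then $\eta\downarrow0$ shows that $\operatorname{Var}_\pi(f_\delta)/\pi(f_\delta^2)\to1$. Hence $\operatorname{Gap}(P)\le\gamma(r)$, and Lemma 1.1(i) applies. $\square$

In particular, geometric ergodicity forces $\int\pi^b\,d\mu<\infty$ for some $b\in(0,1)$. Under (1), this takes the place of the exponential moment in Theorem 3.3 of [12].

The idea of testing every candidate against a function of $\pi$ is due to Caracciolo, Pelissetto and Sokal [3]. They use $\log\pi$, which gives $\operatorname{Gap}(P)\le4e^{-2}/\operatorname{Var}_\pi(\log\pi)$. The power of $\pi$ used above gives the exact constant, as we now show.

**THEOREM 2.2.** *Suppose that either*

(a) *$k\ge1$, $r>0$ and $\pi(x)\propto\min\{1,|x|^{-k(1+r)}\}$; or*

(b) *$k=1$, $0<r\le1$ and $\pi(x)\propto(1+x^2)^{-(1+r)/2}$.*

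*Then there are a symmetric candidate and a constant $R$ such that*

$$\|P^n(x,\cdot)-\pi\|\le R\,(1+|x|^{kr/2})\,n\,[1-\gamma(r)]^n,\qquad x\in\mathsf X,\ n\ge1.\tag{7}$$

*Thus the minimum of $\rho(P)$ over symmetric candidates is $1-\gamma(r)$. The infimum over symmetric candidates with densities is the same.*

PROOF. Theorem 2.1 gives the lower bound in both cases. For $0<t<1$ put

$$\theta=t^{r/2},\qquad p=\frac t{1+t},\qquad g=p(1-\theta)^2.$$

At a maximizer of (5) we have $g=\gamma(r)$, and differentiation gives $1/\theta=1+r(1+t)$. In case (b) this implies $2^r<1/\theta<3$, so that

$$t<1/4,\qquad\theta>1/3.\tag{8}$$

We take $t$ at or near a maximizer, so that (8) holds in case (b).

*The candidate.* Write $s=|x|^k$, $C=\{s\le1\}$ and $B=\{1<s\le1/t\}$. Let $\nu_C$ and $\nu_B$ be the uniform distributions on these sets. Let $\nu_x^-$ and $\nu_x^+$ be the uniform distributions on the spheres of radii $t^{1/k}|x|$ and $t^{-1/k}|x|$ about the origin. Define

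$$Q(x,\cdot)=\begin{cases}2p\,\nu_C+(1-2p)\,\nu_B,&x\in C,\\ p\,\nu_C+(1-p)\,\nu_x^+,&x\in B,\\ p\,\nu_x^-+(1-p)\,\nu_x^+,&\text{otherwise.}\end{cases}\tag{9}$$

This is symmetric, because $p\mu(B)=(1-2p)\mu(C)$ and $p/t=1-p$. Let $K$ consist of the accepted moves drawn from $\nu_C$ or $\nu_B$, and put $J=P-K$. Both $J$ and $K$ are reversible with respect to $\pi$.

*A drift inequality for $J$.* Let $U(s)=0$ for $s\le1$. For $s>1$, let $U(s)=1$ in case (a) and $U(s)=1-1/(14s^2)$ in case (b). Put $V=1$ on $C$ and $V(x)=s^{r/2}U(s)$ elsewhere. We claim that

$$JV\le(1-g)V.\tag{10}$$

In both cases $\min_C\pi\ge\frac12\max_C\pi$. Thus $K(x,\mathsf X)\ge p\ge g$ on $C$. There $J(x,\cdot)$ is concentrated at $x$, so (10) holds on $C$.

Off $C$, inward moves are always accepted. Write the probability of an accepted outward move as $p\theta^2[1+\varepsilon(s)]$. In case (a), $\varepsilon=0$. In case (b),

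$$1\le1+\varepsilon(s)=\Big(\frac{1+s^2}{t^2+s^2}\Big)^{(1+r)/2}\le1+s^{-2}.$$

Direct substitution gives, for $s>1$,

$$\frac{(1-g)V-JV}{p\theta s^{r/2}}=[2U(s)-U(ts)-U(s/t)]-\varepsilon(s)[U(s/t)-\theta U(s)].$$

This is nonnegative in case (a). In case (b) we use (8). If $s>1/t$, the first bracket equals $(1/t-t)^2/(14s^2)\ge s^{-2}$, while the subtracted term is at most $s^{-2}$. If $1<s\le1/t$, the first bracket is at least $6/7$, while the subtracted term is at most $1-13/42<6/7$. This proves (10).

*The top of the spectrum.* Given $f\in L^2(\pi)$, put $h=f-\nu_C(f)$. The pairs within $C$ contribute to (3) at least

$$2p\,(\min_C\pi)\int_Ch^2d\mu\ge p\int_Ch^2d\pi.$$

The pairs joining $B$ to $C$ contribute at least $p\int_Bh^2d\pi$. Adding this last quantity to the contribution of all remaining pairs gives exactly $\int_{C^c}h\,(I-J)h\,d\pi$.

Now $2|h(x)h(y)|\le h(x)^2V(y)/V(x)+h(y)^2V(x)/V(y)$. Reversibility of $J$ and (10) therefore show that this integral is at least $g\int_{C^c}h^2d\pi$. Hence $\mathcal E(f)\ge g\,\pi(h^2)\ge g\operatorname{Var}_\pi(f)$.

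*The bottom of the spectrum.* The kernel $\min\{\pi(x),\pi(y)\}$ is nonnegative definite, so the pairs within $C$ contribute at most $2p\int_Cf^2d\pi$ to (3). The other pairs contribute at most $2\int bf^2d\pi$, where $b(x)$ is the probability of an accepted move that is not within $C$.

On $C$ we have $2p+2b\le2-2p\le2-g$. Off $C$,

$$2b+g=p\,[2+2\theta^2(1+\varepsilon)+(1-\theta)^2].$$

This is at most $4p<2$ in case (a), and at most $7p<7/5$ in case (b). Thus $\mathcal E(f)\le(2-g)\pi(f^2)$, and so $\|P\|_0\le1-g$.

*Conclusion.* By (10), $J^n(x,\mathsf X)\le\frac{14}{13}V(x)(1-g)^n$. For every $z$ we also have $K(z,\cdot)\le\nu_C+\nu_B$, which is at most a constant multiple of $\pi$. Lemma 1.1(ii), with $t$ a maximizer, now gives (7).

Finally, average (9) over $t$ uniformly distributed on a short interval about the maximizer. The resulting candidate is symmetric and has a bounded density for each $x$. Its Metropolis kernel is the average of those above, so its norm $\|P\|_0$ is at most the average of $1-g$. Lemma 1.1(iii) completes the proof. $\square$

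**EXAMPLE 1** (The best symmetric candidate for a Cauchy density). Up to scale, case (b) is the $t$-distribution with $r$ degrees of freedom. For $r=1$ we find $\theta^3+2\theta=1$ and $t=\theta^2\approx0.2056$. In the tails, the candidate (9) multiplies $|x|$ by about $4.86$ with probability about $0.83$, and otherwise divides it by the same factor.

The resulting rate is $0.9490\ldots$, and no symmetric candidate does better. By comparison, every random walk candidate has $\rho(P)=1$ by [7], and the bound of [3] gives only $\rho(P)\ge0.835$.

## 3. Conditions for geometric convergence

Let $w$ be the decreasing rearrangement of $\pi$ on $(0,\infty)$, and put $T(s)=\int_s^\infty w(u)\,du$. Thus $T(s)$ is the least probability that can lie outside a set of volume $s$.

By Ryff's theorem ([2], Chapter 2, Section 7), there is a map $\sigma:\mathsf X\to(0,\infty)$ which carries $\mu$ to Lebesgue measure and satisfies $\pi=w\circ\sigma$ almost everywhere. When $\pi$ has no flat parts, $\sigma(x)$ is the volume enclosed by the contour through $x$.

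Define

$$q_0(s,t)=\frac38\,\frac{(s\wedge t)^{1/2}}{(s\vee t)^{3/2}},\qquad q_*(x,y)=q_0(\sigma(x),\sigma(y)).\tag{11}$$

The integrals of $q_0(s,\cdot)$ over $(0,s)$ and $(s,\infty)$ are $1/4$ and $3/4$, so $q_*$ is a symmetric candidate density. We write $Q_*$, $P_*$ and $\mathcal E_*$ for the corresponding kernels and form. If $\pi$ is a nonincreasing function of $|x|$, then $\sigma(x)$ can be taken as the volume of the ball of radius $|x|$, and $q_*$ does not depend on $\pi$.

The property of $q_0$ that we need is that its restrictions to all initial intervals mix uniformly fast.

**LEMMA 3.1.** *If $f\in L^2(0,\ell)$ has average $\bar f$, then*

$$\int_0^\ell(f-\bar f)^2ds\le8\iint_{0<s<t<\ell}q_0(s,t)\,[f(t)-f(s)]^2\,ds\,dt.$$

PROOF. By scaling and approximation, we may take $\ell=1$ and $f$ continuous on $[0,1]$. Put

$$A(t)=\tfrac32t^{-3/2}\int_0^ts^{1/2}f(s)\,ds,\qquad g=f-A,$$

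so that $A'(t)=3g(t)/(2t)$. Differentiation shows that $\int_0^ts^{1/2}[f(s)-A(t)]^2ds=\int_0^ts^{1/2}g(s)^2ds$. The double integral in the lemma therefore equals

$$\frac14\int_0^1g^2dt+\frac38\int_0^1t^{-3/2}\int_0^ts^{1/2}g(s)^2\,ds\,dt=\int_0^1g(s)^2\Big(1-\frac34\sqrt s\Big)ds.\tag{12}$$

Let $B(s)=A(s)-A(1)=-\frac32\int_s^1g(t)t^{-1}dt$, so that $f-A(1)=g+B$ and $g=\frac23sB'$. Integration by parts and Fubini's theorem give

$$2\int gB=-\frac23\int B^2,\qquad\int B=-\frac32\int g,\qquad\int B^2=\frac94\iint\frac{g(s)g(t)}{s\vee t}\,ds\,dt.$$

Hence

$$\int_0^1(f-\bar f)^2ds=\int_0^1g^2ds+\iint\Big[\frac3{4(s\vee t)}-\frac14\Big]g(s)g(t)\,ds\,dt.$$

The kernel in brackets is positive, and its integral against $(s/t)^{1/2}dt$ is $3-2\sqrt s$. Since $2|g(s)g(t)|\le g(s)^2(s/t)^{1/2}+g(t)^2(t/s)^{1/2}$, the right side is at most $\int g(s)^2(4-2\sqrt s)\,ds$. This is at most 8 times (12). $\square$

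**THEOREM 3.2.** *For every symmetric candidate $Q$ and every $f\in L^2(\pi)$,*

$$\mathcal E(f)\le16\,\mathcal E_*(f).$$

*Moreover $\rho(P_*)=1-\operatorname{Gap}(P_*)$, and so $1-\rho(P_*)\ge[1-\rho(P)]/16$.*

PROOF. It is enough to consider bounded $f$. For a level set $L=\{\pi>a\}$ of positive volume, let $f_L$ be the $\mu$-average of $f$ on $L$. Put

$$\mathcal S(f)=\int_0^\infty da\int_L(f-f_L)^2d\mu.$$

Replacing $f_L$ by $\pi(f)$ shows that $\mathcal S(f)\le\operatorname{Var}_\pi(f)$. From (3),

$$\mathcal E(f)=\int_0^\infty da\ \frac12\iint_{L\times L}[f(x)-f(y)]^2\mu(dx)Q(x,dy).\tag{13}$$

We claim that

$$\tfrac12\mathcal E(f)\le\mathcal S(f)\le8\,\mathcal E_*(f).\tag{14}$$

The first inequality follows from $[f(x)-f(y)]^2\le2[f(x)-f_L]^2+2[f(y)-f_L]^2$.

For the second, write $f=f_0\circ\sigma+f_1$, where $f_0\circ\sigma$ is the conditional expectation of $f$ given $\sigma$. Up to a null set, $L=\{\sigma<\ell\}$ for some $\ell$. By orthogonality,

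$$\int_L(f-f_L)^2d\mu=\int_0^\ell(f_0-f_L)^2ds+\int_Lf_1^2\,d\mu.\tag{15}$$

Likewise, when $Q=Q_*$ the integrand in (13) equals

$$\iint_{0<s<t<\ell}q_0(s,t)[f_0(t)-f_0(s)]^2ds\,dt+\int_Lf_1(x)^2Q_*(x,L)\,\mu(dx).$$

Since $Q_*(x,L)\ge1/4$ almost everywhere on $L$, Lemma 3.1 proves (14).

Next, with $s=\sigma(x)$ and $t=\sigma(y)$,

$$\min\{\pi(x),\pi(y)\}\,q_*(x,y)=\tfrac38(st)^{1/2}\min\{w(s)s^{-2},w(t)t^{-2}\}.$$

This kernel is nonnegative definite, so $P_*$ is a nonnegative operator (compare [1]). Thus $\|P_*\|_0=1-\operatorname{Gap}(P_*)$. Since $q_*(x,\cdot)\le1/\sigma(x)$, Lemma 1.1 gives the remaining assertions. $\square$

The form $\mathcal S$ is that of the simple slice sampler. The representation (13), and comparisons made one level set at a time, are known from [10], [15] and [19]. What appears to be new is a symmetric candidate for which the reverse comparison holds with an absolute constant, whatever the target.

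We can now say when geometric convergence is possible. Define

$$\kappa=\inf_{s>0}\frac{s\,w(s)}{\min\{T(s),1-T(s)\}}.$$

Let $\Lambda\in(0,\infty]$ be the least constant such that

$$\operatorname{Var}_w(F)\le\Lambda\int_0^\infty[sF'(s)]^2w(s)\,ds\tag{16}$$

for all bounded Lipschitz functions $F$ of $\log s$. This is the Poincaré constant of the law of $\log\sigma$ under $\pi$. Muckenhoupt's criterion [13] evaluates it, up to an absolute factor, from one-dimensional integrals.

**THEOREM 3.3.** *For any positive density $\pi$ on $\mathbb R^k$, the following are equivalent:*

(i) *some symmetric candidate gives a geometrically ergodic Metropolis algorithm;*

(ii) *$P_*$ is geometrically ergodic;*

(iii) *$\kappa>0$;*

(iv) *$\Lambda<\infty$.*

*More precisely, for every symmetric candidate,*

$$1-\rho(P)\le\min\Big\{\frac12,\ 2\kappa,\ \frac8\Lambda\Big\},\tag{17}$$

*whereas*

$$1-\rho(P_*)\ge\frac1{8(1+\sqrt\Lambda)^2}\ge\frac{\kappa^2}{8(2+\kappa)^2}.\tag{18}$$

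PROOF. The equivalences follow from (17) and (18). The bound $1/2$ is in Theorem 2.1.

Take $A=\{\sigma\le s\}$ in (4). Since $\mu(A)=s$ and $\pi\le w(s)$ almost everywhere off $A$, the numerator is at most $sw(s)$. Hence $\operatorname{Gap}(P)\le2\kappa$.

For bounded $f=f_0\circ\sigma+f_1$ as above, let $F(s)=s^{-1}\int_0^sf_0$, so that $f_0=F+sF'$. Differentiation in $\ell$ shows that $\int_0^\ell[f_0-F(\ell)]^2ds=\int_0^\ell(sF')^2ds$. Integrating (15) over the levels therefore gives

$$\mathcal S(f)=\int_0^\infty(sF')^2w\,ds+\pi(f_1^2).$$

By (16) and the triangle inequality, $\operatorname{Var}_w(f_0)\le(1+\sqrt\Lambda)^2\int(sF')^2w\,ds$. Hence $\operatorname{Var}_\pi(f)\le(1+\sqrt\Lambda)^2\mathcal S(f)$. Together with (14) and Theorem 3.2, this gives the first inequality in (18).

Conversely, any $F$ allowed in (16) arises in this way from $f=(F+sF')\circ\sigma$. The triangle inequality and $\mathcal S(f)\le\operatorname{Var}_\pi(f)$ give $\operatorname{Var}_w(F)\le4\operatorname{Var}_\pi(f)$. By (14),

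$$\operatorname{Gap}(P)\operatorname{Var}_w(F)\le4\,\mathcal E(f)\le8\int_0^\infty(sF')^2w\,ds.$$

Thus $\operatorname{Gap}(P)\le8/\Lambda$, and (17) follows from Lemma 1.1(i).

It remains to show that $\Lambda\le4/\kappa^2$, which is Cheeger's inequality. Let $G=F-F(m)$, where $m$ is the median of $w$. Then

$$\int G^2w\,ds\le\int|(G^2)'|\min\{T,1-T\}\,ds\le\frac2\kappa\int|G|\,|sF'|\,w\,ds,$$

and the Cauchy–Schwarz inequality finishes the proof. $\square$

Thus the best value of $1/(1-\rho)$ is of order $1+\Lambda$, with constants independent of the target and the dimension. For the slice sampler itself, sufficient conditions in terms of the volumes of level sets were given in [17] and [14].

**EXAMPLE 2** (Symmetric unimodal densities on the line). Let $\pi$ be bounded, even and nonincreasing on $[0,\infty)$. By Theorem 3.3, some symmetric candidate converges geometrically if and only if

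$$\int_x^\infty\pi(y)\,dy=O(x\pi(x)),\qquad x\to\infty.\tag{19}$$

Whenever this holds, the fixed candidate $\frac3{16}(|x|\wedge|y|)^{1/2}(|x|\vee|y|)^{-3/2}$ succeeds.

Every $t$-distribution satisfies (19), whereas tails of order $1/(|x|\log^2|x|)$ do not. Exponential moments are not sufficient. Take $\pi(x)\propto e^{-(j+1)!}$ for $j!\le|x|<(j+1)!$, $j\ge1$, with $\pi$ constant on $(-2,2)$. Then $\pi(x)=O(e^{-|x|})$, but the left side of (19) is at least $jx\pi(x)$ at $x=j!$. No symmetric candidate converges geometrically for this target.

## 4. Candidates chosen without knowledge of the target

In general (11) uses the contours of $\pi$. We now ask whether such knowledge is needed when the contours are known to be convex and symmetric.

Let $\mathscr C(k,r)$ be the class of positive continuous densities on $\mathbb R^k$ whose level sets $\{\pi>a\}$ are convex and symmetric about the origin, and whose volumes $v(a)=\mu\{\pi>a\}$ satisfy

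$$\lim_{a\downarrow0}v(ca)/v(a)=c^{-1/(1+r)},\qquad c>0.\tag{20}$$

For example, a centered multivariate $t$-density with $\nu$ degrees of freedom belongs to $\mathscr C(k,\nu/k)$.

Every $\pi\in\mathscr C(k,r)$ is bounded, and $w$ is regularly varying with index $-(1+r)$. Karamata's theorem gives $sw(s)/T(s)\to r$. By Theorem 3.3, each member of the class therefore has a geometrically convergent symmetric candidate. The next two theorems show that one symmetric candidate serves the whole class exactly when $r>k-1$.

**THEOREM 4.1.** *If $r>k-1$, there is a symmetric candidate, depending only on $k$ and $r$, whose Metropolis algorithm is geometrically ergodic for every $\pi\in\mathscr C(k,r)$.*

PROOF. We use multiplicative moves, in the spirit of [4]. Since $1+r>k$, we can fix $\lambda>1$ with $(16\lambda^k)^{1/(1+r)}<\lambda/k$. Put $p=1/(1+\lambda^k)$, and let

$$Q_1(x,\cdot)=p\,\delta_{x/\lambda}+\lambda^kp\,\delta_{\lambda x},\qquad Q_2(x,\cdot)=N(x,I).$$

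Both are symmetric. We take $Q=(Q_1+Q_2)/2$, so that $P=(P_1+P_2)/2$.

The level sets of $\pi$ are open, convex and of finite volume, and hence bounded. Thus $\pi(x)\to0$ as $|x|\to\infty$. Convexity and symmetry also make $\pi$ nonincreasing along rays from the origin.

For large $|x|$ let $G=\{\pi>\pi(x)\}$. Since $x\notin G$, there is a unit vector $e$ with $|\langle y,e\rangle|\le\langle x,e\rangle$ for all $y\in G$. Let $S$ be the $(k-1)$-dimensional volume of $G\cap e^\perp$, with $S=1$ if $k=1$. By the Brunn–Minkowski inequality no parallel section is larger, so $\mu(G)\le2S\langle x,e\rangle$.

The convex set $\{\pi\ge\pi(\lambda x)\}$ contains the two cones with base $G\cap e^\perp$ and vertices $\pm\lambda x$. Therefore

$$\mu\{\pi\ge\pi(\lambda x)\}\ge2S\lambda\langle x,e\rangle/k\ge(\lambda/k)\,v(\pi(x)).$$

By (20) and the choice of $\lambda$, this exceeds $v(\pi(x)/(16\lambda^k))$ for large $|x|$. It follows that $\pi(\lambda x)\le\pi(x)/(16\lambda^k)$.

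Take $V(x)=(1\vee|x|)^b$ with $\lambda^b=4$. For large $|x|$,

$$P_1V(x)/V(x)\le1-\tfrac34p+\tfrac3{16}p.$$

Also $\limsup_{|x|\to\infty}P_2V(x)/V(x)\le1$ by dominated convergence, and $PV$ is locally bounded. Hence $PV\le(1-p/4)V+c\,\mathbb 1_C$ for some constant $c$ and some ball $C$.

By Lemmas 1.1 and 1.2 of [12] applied to $P_2$, the kernel $P$ is irreducible and aperiodic, and $C$ is small. For such a kernel this drift inequality implies geometric ergodicity ([12], Theorem 1.4). $\square$

Below the threshold, the obstruction applies to every Hastings candidate, symmetric or not.

**THEOREM 4.2.** *Let $k\ge2$, and let $Q$ be a Markov kernel on $\mathbb R^k$. Suppose either that $0<r<k-1$, or that $r=k-1$ and $Q$ is symmetric. Then there is $\pi\in\mathscr C(k,r)$, with ellipsoidal contours, such that no $\pi$-reversible kernel satisfying*

$$P(x,A)\le Q(x,A),\qquad x\notin A,\tag{21}$$

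*is geometrically ergodic.*

PROOF. We stretch the contours into long needles whose angular widths are scales that $Q$ rarely uses. The positive constants $c,C$ below depend only on $k$ and $r$.

*The targets.* We construct a continuous family of closed ellipsoids $E_s$, $s>0$, centered at the origin and with $\mu(E_s)=s$. Each lies in the interior of all later ones, and they increase from $\{0\}$ to $\mathbb R^k$. Put

$$\sigma(x)=\inf\{s:x\in E_s\},\qquad\pi(x)=r[1+\sigma(x)]^{-1-r}.$$

Then $\sigma$ is continuous, $\pi\in\mathscr C(k,r)$ and $\pi(E_s^c)=(1+s)^{-r}$.

Begin with the balls of radius at most 1, and proceed in stages $M=5,6,\ldots$. Stage $M$ starts from a ball of radius $a_0\ge1$. It has parameters $a>a_0$, $R\ge Ma$ and a unit vector $u$, which are chosen below, and it has three parts.

1. Increase the radius to $a$.
2. Pass through the ellipsoids with semiaxis $\ell$ along $u$ and all other semiaxes $2a-a^2/\ell$, for $a\le\ell\le MR$. Call the last one $G$.
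3. Increase all semiaxes linearly to $2MR$.

Let $d(x,y)$ be the sine of the angle between the lines spanned by $x$ and $y$. It satisfies the triangle inequality. For fixed $x$ and a uniformly distributed direction $u$, the density of $d(x,u)$ is proportional to $z^{k-2}(1-z^2)^{-1/2}$. Set

$$\beta=k-1-r,\qquad\varepsilon=\frac a{2R},\qquad m=(a^{k-1}R)^{-r},\qquad h(x)=(a^{k-1}|x|)^{-1-r}.$$

Whatever is done at the other stages, we have

$$\begin{aligned}&\pi(x)\le Ch(x)&&\text{if }a\le|x|\le MR,\\&\pi(x)\ge ch(x)&&\text{if }a\le|x|\le R\text{ and }d(x,u)\le\varepsilon,\\&\pi(G^c)\le CmM^{-r}.\end{aligned}\tag{22}$$

The first bound holds because $x$ lies in no ellipsoid before the one with $\ell=|x|$. The second holds because such an $x$ is within $a/2$ of the axis, and so lies in the ellipsoid with $\ell=2|x|$. The third follows from the volume of $G$.

In polar coordinates,

$$\varepsilon^{k-1}\int_{z_1R\le|x|\le z_2R}h\,d\mu=c_k\,m\int_{z_1}^{z_2}z^{\beta-1}dz,\tag{23}$$

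where $c_k>0$ depends only on $k$.

*A set that is hard to leave.* Put

$$A=\{|x|\ge R/M,\ d(x,u)\le\varepsilon\},\qquad Z=\{R/M\le|x|\le MR\},\qquad B=\{|x|<R/M\},$$

and let $N=M^{k+1}$. From (22) and (23),

$$\pi(A)\ge cm\max\{1,M^{-\beta}\log M\},\qquad N^{-1}\varepsilon^{k-1}\int_Zh\,d\mu\le Cm/M.\tag{24}$$

We bound the mass that $\pi(dx)P(x,dy)$ gives to $A\times A^c$. Pairs with an endpoint outside $G$ contribute at most $2\pi(G^c)$. For the other pairs we have $x\in A\cap Z$.

Consider such a pair with $y\notin B$. Since $G$ lies within $2a$ of the axis, $\varepsilon<d(y,u)\le4M\varepsilon$, and so $d(x,y)\le N\varepsilon$. If $d(x,y)\le\varepsilon/N$, then $\varepsilon-\varepsilon/N<d(x,u)\le\varepsilon$. By (22) and (24), the points $x\in Z$ with this property have probability at most $Cm/M$.

Write $W_x=\{y\ne0:\varepsilon/N<d(x,y)\le N\varepsilon\}$. We have shown that

$$\int_A\pi(dx)P(x,A^c)\le Cm(M^{-r}+M^{-1})+CI_1+CI_2,\tag{25}$$

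where

$$I_1=\int_{A\cap Z}h(x)Q(x,W_x)\,dx,\qquad I_2=\begin{cases}\displaystyle\int_{A\cap Z}h(x)Q(x,B)\,dx,&\beta=0,\\[2ex]\displaystyle\int_B\bar h(y)Q(y,A)\,dy,&\beta>0.\end{cases}$$

Here $\bar h(y)=1$ for $|y|<a$, and $\bar h(y)=h(y)$ otherwise. The term $I_2$ accounts for the pairs with $y\in B$. When $\beta>0$, we used reversibility for these pairs before applying (21). Neither $I_1$ nor $I_2$ depends on $P$ or on later stages.

*Choice of the parameters.* Let $a_i=a_0N^{2i}$ for $1\le i\le N$, and fix $R\ge Ma_N$. If $\beta>0$, also take $R$ so large that $a_N^{k+(k-1)(1+r)}R^{-\beta}\le M^{-\beta}$. This ensures that $\varepsilon^{k-1}a^k\le mM^{-\beta}$ for each choice $a=a_i$.

For each $x$, the $N$ sets $W_x$ given by these choices are disjoint. We can therefore choose $a$ among the $a_i$ so that

$$\int_Z|x|^{-1-r}Q(x,W_x)\,dx\le N^{-1}\int_Z|x|^{-1-r}dx.$$

Now let $u$ be uniform on the unit sphere. Any fixed point belongs to $A$ with probability at most $C\varepsilon^{k-1}$. By (24), the mean of $I_1$ is at most $Cm/M$.

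If $\beta=0$, symmetry of $Q$ gives $\int Q(x,B)\,dx=\mu(B)$. The mean of $I_2$ is then at most $C\varepsilon^{k-1}\mu(B)\sup_Zh\le Cm$.

If $\beta>0$, then by (23) the mean of $I_2$ is at most

$$C\varepsilon^{k-1}\int_B\bar h\,d\mu\le C\varepsilon^{k-1}a^k+CmM^{-\beta}\le CmM^{-\beta}.$$

In either case we can fix $u$ so that $I_1+I_2\le Cm(M^{-1}+M^{-\beta})$. This completes stage $M$.

For the resulting target and any reversible $P$ satisfying (21), the bounds (24) and (25) give, at every stage,

$$\frac1{\pi(A)}\int_A\pi(dx)P(x,A^c)\le C\Big(M^{-r}+\frac1M+\frac1{\log M}\Big).$$

Moreover $\pi(A)\le\pi\{|x|\ge a\}\to0$ as $M\to\infty$. By (4), $\operatorname{Gap}(P)=0$, and Lemma 1.1(i) gives $\rho(P)=1$. $\square$

## 5. Scope of the bounds

The exponential tail condition of [12] comes from the translation invariance in (2). Under symmetry alone it is replaced by the condition $\kappa>0$, and the best spectral gap is known within a factor 16 for every positive target. Theorem 4.2 shows that, for $k\ge2$, reaching that gap can require knowledge of the contours, even when they are ellipsoids.

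Three points are not settled here. We have found the exact optimal rate only for the targets of Theorem 2.2. For the normal distribution and the remaining $t$-distributions we have only the bounds of Theorems 2.1, 3.2 and 3.3. We have not optimized the constant 16. Finally, we do not know whether a nonsymmetric candidate can serve the whole of $\mathscr C(k,k-1)$.
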